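# The Price of Not Knowing the Task Type: Sharp Rates for In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A model pretrained on a mixture of task types must infer the type from its prompt. Wakayama and Suzuki showed that the resulting error vanishes exponentially in the context length $k$ when the types are uniformly separated. We determine its size when no separation is assumed. Suppose that the noise is standard Gaussian and that $T$ task families lie in a bounded convex class with minimax risk $R_k^\star$. Then the worst-case error has order
$$\min\Big\{R_k^\star,\ \log T\,\sqrt{R_k^\star/k}\Big\}$$
for every such class, every input distribution, and all $k$ and $T\ge2$. The lower bound applies to every predictor. It can exceed the rate $\log T/k$, familiar from aggregation, by a factor of order $\sqrt k$. For regression on $d$ features we also find the leading constant: for long contexts, the worst-case error is $k^{-1}\{d\operatorname{erf}(\log T/(2\sqrt d))+O(\sqrt d)\}$. The upper bound extends to countably many types, with prior masses in place of $T$.

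## 1 Introduction

Large language models can solve a new task from examples placed in the prompt, an ability called in-context learning (ICL; Brown et al., 2020). Their pretraining data mix many kinds of tasks, and a prompt need not say which kind it belongs to. The same examples must then serve to identify the type of the task and to learn the task within that type. This paper asks how much the identification costs.

Wakayama and Suzuki (2026), henceforth WS, split the ICL risk into a Bayes Gap, which pretraining can remove, and a Posterior Variance, which it cannot. Their Theorem 3.3 bounds the Posterior Variance by the minimax risk of the true task family plus an exponentially small remainder. It assumes that, after every history, the log-likelihood ratio of each wrong type drifts downward at a fixed rate. This excludes common overlapping families, such as nested regression models (Section 2.3). WS also ask for a version in which the number $T$ of types is replaced by a quantity such as prior mass.

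We drop the drift assumption and study the last term of
$$\text{Posterior Variance}=\text{risk when the type is known}+\text{identification error}.$$
A classical argument shows that the identification errors at all context lengths sum to $O(\log T)$. This suggests the rate $\log T/k$. However, the error need not decrease with $k$, so the sum gives no decay at a prescribed length. Our contributions are as follows.

1. **Bound the identification error without separation (Theorem 1).** The bound holds at every context length and for countably many types. It depends on the mixture weights only through prior-mass terms.

2. **Determine its worst-case order in every bounded convex class (Theorem 2).** The order is $\min\{R_k^\star,\log T\sqrt{R_k^\star/k}\}$. The lower bound holds even against the benchmark used by WS, the minimax risk of the true family.

3. **Find the leading constant for linear and series regression (Theorem 3).** With $d$ features, ignorance of the type can cost a fraction $\operatorname{erf}(\log T/(2\sqrt d))+O(d^{-1/2})$ of the parametric risk $d/k$, and no more.

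4. **Show that fixing the mixture gives no better rate (Theorem 4).** Every fixed finite mixture has error $o(\sqrt{R_k^\star/k})$, but the ratio can tend to zero arbitrarily slowly.

Section 2 defines the model, Section 3 states the results, and Section 4 discusses their limits. Complete proofs are in the Appendix.

**Related Work**

*(A) ICL under task mixtures.* Xie et al. (2022) and Panwar et al. (2024) describe ICL as Bayesian inference over latent tasks. Jeon et al. (2024) bound the cost of identifying a mixture component without separation, on average over positions in the sequence. Ma et al. (2025) prove adaptation at optimal rates for particular priors of random smoothness. WS give an additive remainder at each length under their drift assumption. To our knowledge, the order of the remainder at a single length was not known for general mixtures.

*(B) Aggregation and cumulative risk.* Selecting among $T$ given predictors costs $\log T/k$ (Yang, 2000; Tsybakov, 2003). Applying this to learning procedures requires splitting the sample, so the benchmark uses fewer examples. Splitting can be avoided for special procedures such as projections (Leung and Barron, 2006). Theorem 2 shows that in general the rate $\log T/k$ fails against a benchmark with the same sample size. Cumulative bounds for Bayes mixtures are discussed by Barron (1998), and Grünwald and Kotłowski (2011) raise the general problem of passing from cumulative to individual risk.

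*(C) Sources of the techniques.* Shuffling a synthetic observation into a sample is the amplification method of Axelrod et al. (2020, 2022). Our lower bound adapts the principle of Ahlswede and Dueck (1976) that a bad code contains a large good subcode. It also uses the local-entropy method of Le Cam (1973) and Birgé (1983); see Neykov (2023) for convex classes. The random constellation in Theorem 3 and its $\sqrt d$ transition window come from coding theory (Poltyrev, 1994; Ingber et al., 2013). Abrupt drops of the Bayes risk are known as all-or-nothing transitions (Niles-Weed and Zadik, 2020).

## 2 Problem Setup

### 2.1 Mixtures of Regression Types

Fix an input distribution $P_X$, and write $\|\cdot\|$ for the norm of $L^2(P_X)$. Let $\mathcal F$ be a class of measurable functions. We use the prompt model of WS.

**Definition (Mixture in $\mathcal F$).** A type $I$ is drawn from a countable set with $\Pr(I=i)=\alpha_i>0$. Given $I=i$, a task $f$ is drawn from a prior on a family $F_i\subset\mathcal F$. The context is $D^k=(x_t,y_t)_{t\le k}$, where $y_t=f(x_t)+\varepsilon_t$. The inputs $x_t\sim P_X$ and noises $\varepsilon_t$ are independent of each other and of $(I,f)$.

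All spaces are standard Borel, and $f(x)$ is jointly measurable in the task and the input. The families may overlap.

### 2.2 Risks and Assumptions

The Bayes predictor is $M_k=\mathbb E[f\mid D^k]$. The oracle predictor, which is told the type, is $M_k^{\rm or}=\mathbb E[f\mid D^k,I]$. The Posterior Variance at length $k$ is $V_k=\mathbb E\|f-M_k\|^2$. No predictor has smaller risk, whatever its architecture or pretraining. The *identification error* is
$$\Delta_k=V_k-\mathbb E\|f-M_k^{\rm or}\|^2=\mathbb E\|M_k-M_k^{\rm or}\|^2 .$$
Let $W_k(\mathcal F,T)$ be its supremum over mixtures in $\mathcal F$ with at most $T$ types.

The minimax risk of a set $F$ is $R_k^\star(F)=\inf_{\hat f}\sup_{f\in F}\mathbb E_f\|\hat f(D^k)-f\|^2$. A Bayes risk is at most the corresponding minimax risk, so
$$V_k\le\sum_i\alpha_iR_k^\star(F_i)+\Delta_k. \tag{1}$$

**Assumption 1 (Bounded tasks).** Every $f\in\mathcal F$ satisfies $|f|\le B$.

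**Assumption 2 (Gaussian noise).** The noise is $\mathcal N(0,1)$.

Both assumptions hold in all theorems and lemmas. Other noise variances follow by rescaling. Unless stated otherwise, positive constants $c,C$, and the constants implicit in $\asymp$, depend only on $B$.

### 2.3 Primer on Task Identification

The chain rule for relative entropy (Lemma 5) gives
$$\sum_{k\ge0}\Delta_k\le2(1+B^2)H,\qquad H=\sum_i\alpha_i\Lambda_i,\qquad \Lambda_i=\log(1/\alpha_i). \tag{2}$$
The drift assumption of WS gives more: the expected posterior mass of the wrong types decays exponentially.

That conclusion fails for two finite-dimensional linear families whose priors have continuous positive densities at a common function. Each prior gives polynomially large mass to the ball of radius $c/\sqrt k$ around that function. Tasks in this ball cannot be reliably distinguished with $k$ examples, so the wrong type retains polynomially large expected mass.

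## 3 Risk Analysis of Task Identification

### 3.1 Upper Bound: No Separation and Countably Many Types

*Must the identification error be small at every large $k$, uniformly over mixtures?*

**Theorem 1 (Identification error without separation).** For every mixture in $\mathcal F$ with $H<\infty$ and every $k\ge1$,
$$\Delta_k\le C(1+H)\sqrt{R^\star_{\lfloor k/2\rfloor}(\mathcal F)/k}, \tag{3}$$
and
$$\Delta_k\le\frac{C}{\sqrt k}\sum_i\alpha_i(1+\Lambda_i)\sqrt{R^\star_{\lfloor k/4\rfloor}(F_i)+\Lambda_i/k}. \tag{4}$$

*Proof Idea*: If $\Delta_k$ is large, the next example carries much information about $I$. But the learner can imitate that example. It fits a pilot estimate on half of the context, draws a synthetic example from the pilot, and hides it at a random position in the other half. The result carries no new information about $I$, and its distribution is close to that of a context of length $k+1$.

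In particular, $\Delta_k\le C(1+H)/\sqrt k$ for all bounded tasks. Together, (1) and (4) give a counterpart of Theorem 3.3 of WS, averaged over the true type, that involves only the difficulty and prior mass of each family.

### 3.2 Lower Bound: The Sharp Order in Every Convex Class

*Can Theorem 1 be improved for a particular class of tasks?* For convex classes it cannot, apart from the trivial bound $\Delta_k\le R_k^\star(\mathcal F)$.

**Theorem 2 (Worst-case identification error).** Let $\mathcal F$ be convex, $k\ge1$ and $T\ge2$. Put
$$\rho=\min\Big\{R_k^\star(\mathcal F),\ \log T\,\sqrt{R_k^\star(\mathcal F)/k}\Big\}.$$
Then $W_k(\mathcal F,T)\asymp\rho$. Moreover, some mixture of at most $T$ disjoint finite families in $\mathcal F$ satisfies
$$V_k\ge\max_iR_k^\star(F_i)+c\rho. \tag{5}$$

*Proof Idea*: Write $R=R_k^\star(\mathcal F)$. We find a finite set of tasks, at mutual distances of order $\sqrt R$, that only just fails to be decodable from $k$ examples. Its minimax risk has order $R$. Its log-likelihood ratios fluctuate by $O(\sqrt{kR})$, so it splits into $\exp\{O(1+\sqrt{kR})\}$ easily decoded pieces. Merging the pieces $T$ at a time takes few rounds, so one merge must raise the minimax risk substantially.

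The table gives three examples. The Hölder minimax rate is classical (Stone, 1982).

| Class $\mathcal F$ | $R_k^\star(\mathcal F)$ | $W_k(\mathcal F,2)$ | $\log T$ at which $W_k$ reaches order $R_k^\star$ |
|---|---|---|---|
| Regression on $d$ features, large $k$ | $d/k$ | $\sqrt d/k$ | $\sqrt d$ |
| $\beta$-Hölder ball, uniform inputs on $[0,1]^d$ | $k^{-\frac{2\beta}{2\beta+d}}$ | $k^{-\frac{4\beta+d}{4\beta+2d}}$ | $k^{\frac d{4\beta+2d}}$ |
| All functions bounded by $B$, uniform inputs | $1$ | $k^{-1/2}$ | $\sqrt k$ |

Since $V_k$ is an average over types, (5) implies that some type $i^\star$ has
$$\mathbb E\big[\operatorname{Var}(f(x)\mid D^k,x)\mid I=i^\star\big]\ge R_k^\star(F_{i^\star})+c\rho .$$
The left side is exactly the quantity bounded in Theorem 3.3 of WS. Their remainder therefore cannot be smaller than $c\rho$ once the drift assumption is removed. Inequality (5) also has a reading without priors: the minimax risk of $\bigcup_iF_i$ exceeds that of every $F_i$ by $c\rho$.

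### 3.3 Linear and Series Regression: The Leading Constant

Let $\mathcal F=\{x\mapsto\theta^\top\psi(x):\theta\in\Theta\}$. Here $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior, and $\psi$ is bounded with $\mathbb E[\psi\psi^\top]$ nonsingular. Write $\operatorname{erf}(t)=\frac2{\sqrt\pi}\int_0^te^{-s^2}ds$.

**Theorem 3 (Error-function profile).** There is an absolute constant $C_0$ such that, for all $d\ge1$ and $T\ge2$,
$$\limsup_{k\to\infty}\Big|\,k\,W_k(\mathcal F,T)-d\operatorname{erf}\Big(\frac{\log T}{2\sqrt d}\Big)\Big|\le C_0\sqrt d .$$

*Proof Idea*: Reduce to observing $Y=u+Z$ with $Z\sim\mathcal N(0,\mathrm{Id}_d)$. The identification error is the expected Laplacian of minus the log posterior probability of the true type. This function essentially lies in $[0,\log T]$, and its Laplacian is essentially at most $d$. A weighted integration by parts shows that the best function under these constraints is a ramp in $|Z|^2$. A random constellation of tasks with random type labels realizes the ramp.

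The relative error in Theorem 3 vanishes whenever $d$ and $T$ both grow. For $1\ll\log T\ll\sqrt d$, the worst-case error is asymptotically
$$\sqrt{d/\pi}\ \frac{\log T}{k}.$$
One unknown real parameter costs $1/k$. Each unknown bit of the type can thus cost as much as order $\sqrt d$ parameters.

### 3.4 Fixed Mixtures

The mixtures in Theorems 2 and 3 depend on $k$. By (2), no single mixture is that bad at every length. *Does fixing the mixture improve the rate?*

**Theorem 4 (No faster rate for fixed mixtures).** Let $\mathcal F$ be convex with positive diameter, and put $\rho_k=\sqrt{R_k^\star(\mathcal F)/k}$.

(a) Every mixture in $\mathcal F$ with finitely many types has $\Delta_k=o(\rho_k)$.

(b) For every sequence $a_k\to0$, some two-type mixture in $\mathcal F$ has $\Delta_k\ge a_k\rho_k$ for infinitely many $k$.

**Scope of the results.** None of the theorems depends on an architecture. Some condition like Assumption 2 is necessary: with the general sub-Gaussian noise allowed by WS, the worst-case error need not decay at all.

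To see this, take noise bounded by $1/2$ and uniform binary inputs. Let $f(x)=(-1)^{w\cdot x}$ with $w$ uniform on $\{0,1\}^n$. The sign of $y_t$ reveals $f(x_t)$, so the Bayes risk is $v_n=1-\mathbb E\,2^{\mathrm{rank}-n}$, where the rank is that of the $k\times n$ input matrix over $\mathbb F_2$. For $k\ge2$ we have $v_{k+2}\ge3/4$, and a union bound gives $v_{k-2}\le1/4$. Hence $v_{n+1}-v_n\ge1/8$ for some $n$. Taking the last of $n+1$ bits as the type gives $\Delta_k\ge1/8$.

## 4 Conclusion

In a bounded convex class with Gaussian noise, the worst-case cost of not knowing the task type is determined, up to constants, by $k$, $T$ and the minimax risk. The cost is negligible relative to that risk exactly when $\log T=o(\sqrt{kR_k^\star})$.

**Practical implications.** Losses averaged over context positions can hide lengths at which naming the task type helps far more than average. At such lengths, further pretraining cannot replace that information.

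**Limitations and Future Work.** The upper bounds average over the true type, as the ICL risk does. The constants in Theorems 1 and 2 deteriorate quickly with $B$, and Theorem 3 leaves the leading constant for fixed $T$ open. The hard families resemble error-correcting codes. It would be useful to know which regularity conditions on the individual priors restore the rate $\log T/k$.

## References

- Ahlswede, R. and Dueck, G. (1976). Every bad code has a good subcode: a local converse to the coding theorem. *Z. Wahrsch. verw. Gebiete* 34.
- Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: increasing dataset size even when learning is impossible. *ICML*.
- Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.
- Barron, A. R. (1998). Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. *Bayesian Statistics 6*.
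- Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. verw. Gebiete* 65.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Brown, T. et al. (2020). Language models are few-shot learners. *NeurIPS*.
- Ferguson, T. S. (1967). *Mathematical Statistics: A Decision Theoretic Approach*. Academic Press.
- Grünwald, P. and Kotłowski, W. (2011). Bounds on individual risk for log-loss predictors. *COLT*.
- Ingber, A., Zamir, R. and Feder, M. (2013). Finite-dimensional infinite constellations. *IEEE Trans. Inf. Theory* 59.
- Jeon, H. J., Lee, J. D., Lei, Q. and Van Roy, B. (2024). An information-theoretic analysis of in-context learning. arXiv:2401.15530.
- Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1.
- Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inf. Theory* 52.
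- Ma, T., Wang, T. and Samworth, R. J. (2025). Optimal in-context adaptivity and distributional robustness of Transformers. arXiv:2510.23254.
- Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inf. Theory* 69.
- Niles-Weed, J. and Zadik, I. (2020). The all-or-nothing phenomenon in sparse tensor PCA. *NeurIPS*.
- Panwar, M., Ahuja, K. and Goyal, N. (2024). In-context learning through the Bayesian prism. *ICLR*.
- Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.
- Poltyrev, G. (1994). On coding without restrictions for the AWGN channel. *IEEE Trans. Inf. Theory* 40.
- Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
- Tsybakov, A. B. (2003). Optimal rates of aggregation. *COLT*.
- Wakayama, T. and Suzuki, T. (2026). In-context learning is provably Bayesian inference: a generalization theory for meta-learning. *ICML*; arXiv:2510.10981.
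- Xie, S. M., Raghunathan, A., Liang, P. and Ma, T. (2022). An explanation of in-context learning as implicit Bayesian inference. *ICLR*.
- Yang, Y. (2000). Combining different procedures for adaptive regression. *J. Multivariate Anal.* 74.

# Appendix

## A Notation and Definitions

We write $\mathbb E_i$ for expectation given $I=i$, and $\|X\|_{2,i}=(\mathbb E_iX^2)^{1/2}$. The law and likelihood of the context under task $f$ are $P_f$ and $p_f$. The standard Gaussian density, in any dimension, is $\varphi$. Put $\pi_i(D^j)=\Pr(I=i\mid D^j)$ and $U_j=-\log\pi_I(D^j)\ge0$.

For one example drawn from $f$, let $\ell_g=\varphi(y-g(x))/\varphi(y-f(x))$. Then $\log\ell_g=\varepsilon(g-f)(x)-(g-f)^2(x)/2$. Hence $\mathrm{KL}(P_f\|P_g)=k\|f-g\|^2/2$ for contexts of length $k$, and for $|f|,|g|\le B$,
$$\mathbb E_f\ell_g^s=\int e^{s(s-1)(g-f)^2/2}dP_X,\qquad \mathbb E_f(\ell_g-1)^2+\mathbb E_f(\log\ell_g)^2\le C\|g-f\|^2. \tag{6}$$

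A finite set $A\subset\mathcal F$ is an *$r$-cluster* if distinct elements are at distance in $[r/4,r]$. It is a *$\gamma$-code* if some randomized decoder $D^k\mapsto A$ errs with probability at most $\gamma$ under every $f\in A$. Both properties pass to nonempty subsets.

We use five standard facts. See Boucheron et al. (2013) for (F1)–(F3), Ferguson (1967) for (F4), and Petrov (1975) for (F5).

- **(F1) Transportation inequality.** If $y$ is sub-Gaussian with variance proxy $v$ under $Q$, then $(\mathbb E_Py-\mathbb E_Qy)^2\le2v\,\mathrm{KL}(P\|Q)$.
- **(F2) Efron–Stein.** If $J$ is a function of independent variables and $J^{(t)}$ does not depend on the $t$-th, then $\operatorname{Var}J\le\sum_t\mathbb E(J-J^{(t)})^2$.
- **(F3) Fano.** Among $n\ge2$ laws with pairwise divergences at most $\kappa$, every decoder has average success probability at most $(\kappa+\log2)/\log n$.
- **(F4) Minimax theorem.** Every finite nonempty $F$ carries a prior with Bayes risk $R_k^\star(F)$.
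- **(F5) Nonuniform Berry–Esseen.** For $G=(\chi_d^2-d)/\sqrt{2d}$, we have $|\Pr(G\le t)-\Phi(t)|\le Cd^{-1/2}(1+|t|)^{-3}$ with $C$ absolute.

## B Technical Lemmas

**Lemma 5 (Information increments).** For every type $i$ and $j\ge0$:

(a) $\mathbb E_ie^{U_j}\le1/\alpha_i$ and $\|U_j\|_{2,i}\le\Lambda_i+\sqrt2$.

(b) $\mathbb E_i\|M_j-M_j^{\rm or}\|^2\le2(1+B^2)\,\mathbb E_i[U_j-U_{j+1}]$. Consequently $\sum_j\mathbb E_i\|M_j-M_j^{\rm or}\|^2\le2(1+B^2)\Lambda_i$.

**Lemma 6 (One synthetic example).** Let $H<\infty$ and $m=\lfloor k/2\rfloor$. For every estimator $\hat f=\hat f(D^m)$ with $|\hat f|\le B$,
$$\Delta_k\le\frac C{\sqrt k}\sum_i\alpha_i\,\|U_{k+1}-U_m\|_{2,i}\,\big(\mathbb E_i\|\hat f-f\|^2\big)^{1/2}.$$

**Lemma 7 (Decoding and estimation).** Let $A$ be an $r$-cluster.

(a) If $A$ is a $\gamma$-code, then $R_k^\star(A)\le\gamma r^2$.

(b) If $A$ is not a $1/4$-code, then $R_k^\star(A)\ge r^2/256$.

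(c) $A$ is not a $1/4$-code if $\log|A|\ge kr^2+2$, or if $|A|=2$ and $kr^2\le1/2$.

**Lemma 8 (Localization).** Let $\mathcal F$ be convex with $R=R_k^\star(\mathcal F)>0$.

(a) $R^\star_{\lfloor k/2\rfloor}(\mathcal F)\le C(R+1/k)$.

(b) For $r^2=cR$, with a suitable constant $c$, some $r$-cluster is not a $1/4$-code.

**Lemma 9 (Partition into good codes).** Let $\gamma\in(0,1)$. An $r$-cluster that is a $2/3$-code can be partitioned into at most $\exp\{C_\gamma(1+r\sqrt k)\}$ sets that are $\gamma$-codes. Here $C_\gamma$ depends only on $B$ and $\gamma$.

**Lemma 10 (Gaussian location model).** Let $I$ take at most $T$ values, and let $u$ be a bounded random vector in $\mathbb R^d$. Let $Y=u+Z$, with $Z$ standard Gaussian and independent of $(I,u)$. Put
$$L=\log T,\qquad \delta=\mathbb E\big|\mathbb E[u\mid Y,I]-\mathbb E[u\mid Y]\big|^2\le d .$$
The following hold with an absolute constant $C$.

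(a) $\delta\le d\operatorname{erf}(L/(2\sqrt d))+C\sqrt d$.

(b) Let $\lambda=\sqrt T(2\pi e)^{-d/2}$, and let $\Omega$ be compact with $\lambda/2\le K/\operatorname{vol}\Omega\le2\lambda$. Draw $K$ uniform points of $\Omega$ and $K$ uniform labels in $\{1,\dots,T\}$, all independently. Given these, let $(I,u)$ be a uniformly chosen labelled point. Averaging over the points and labels,
$$\mathbb E\delta\ge d\operatorname{erf}(L/(2\sqrt d))-C\sqrt d\,\big(1+L\Pr(Y\notin\Omega)^{1/2}\big).$$

## C Proofs of the Main Results

### Proof of Theorem 1

Lemma 5(a) gives $\|U_{k+1}-U_m\|_{2,i}\le2\Lambda_i+2\sqrt2$. For (3), apply Lemma 6 to estimators whose maximal risks on $\mathcal F$ approach $R_m^\star(\mathcal F)$, clipped to $[-B,B]$.

For (4), let $\hat f$ be the average of $M_j$ over $\lfloor k/4\rfloor\le j\le m$. There are at least $k/4$ terms. For each of them, orthogonality gives
$$\mathbb E_i\|M_j-f\|^2=\mathbb E_i\|M_j^{\rm or}-f\|^2+\mathbb E_i\|M_j-M_j^{\rm or}\|^2 .$$
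The first term is at most $R^\star_{\lfloor k/4\rfloor}(F_i)$. By Jensen's inequality and Lemma 5(b),
$$\mathbb E_i\|\hat f-f\|^2\le R^\star_{\lfloor k/4\rfloor}(F_i)+C\Lambda_i/k .$$
Now apply Lemma 6. ∎

### Proof of Theorem 2

Write $R=R_k^\star(\mathcal F)$. Since $\Delta_k\le V_k\le R$, we may assume $R>0$.

**Step 1 (upper bound).** If $R\le1/k$, then $R\le\sqrt{R/k}$, so $\Delta_k\le R\le\rho/\log2$. Otherwise, combine $\Delta_k\le R$ with (3), the bound $H\le\log T$, and Lemma 8(a).

**Step 2 (a minimal hard set).** Take $r^2=cR$ from Lemma 8(b). Let $A$ be an $r$-cluster that is not a $1/4$-code and is minimal under inclusion. Then $|A|\ge2$, and Lemma 7(b) gives $R_k^\star(A)\ge r^2/256$.

Fix $f_0\in A$. By minimality, $A\setminus\{f_0\}$ is a $1/4$-code. Consider the decoder that outputs $f_0$ with probability $1/3$ and otherwise runs the decoder of $A\setminus\{f_0\}$. It succeeds with probability at least $1/3$ under every element, so $A$ is a $2/3$-code.

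Lemma 9 with $\gamma=1/512$ partitions $A$ into $s$ pieces, where $\log s\le C(1+\sqrt{kR})$. By Lemma 7(a), each piece has minimax risk at most $r^2/512$. In particular, $s\ge2$.

**Step 3 (one merge is costly).** Put the pieces on the leaves of a complete $T$-ary tree of depth $h=\lceil\log s/\log T\rceil$. Unused leaves carry the empty set, with minimax risk zero. Each node carries the union of the leaves below it.

Walk down from the root, always moving to a child of largest minimax risk. The risk falls by at least $r^2/512$ over $h$ steps. Some node $F$ with children $F_1,\dots,F_T$ therefore satisfies
$$R_k^\star(F)-\max_iR_k^\star(F_i)\ge\frac{r^2}{512h}\ge c\rho .$$
The last inequality uses $h\le C\max\{1,\sqrt{kR}/\log T\}$.

**Step 4 (the mixture).** Draw $f$ from the prior on $F$ given by (F4), and let $I$ index the child containing $f$. Discard types of probability zero. Then $V_k=R_k^\star(F)$, which proves (5). By (1), $\Delta_k\ge c\rho$. ∎

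### Proof of Theorem 3

**Step 1 (reduction).** After a linear change of parameters, $\mathbb E[\psi\psi^\top]=\mathrm{Id}_d$. Let $\Gamma=\sum_{t\le k}\psi(x_t)\psi(x_t)^\top$ and
$$\mathcal E=\{\|\Gamma/k-\mathrm{Id}_d\|_{\rm op}\le k^{-1/3}\}.$$
Hoeffding's inequality gives $\Pr(\mathcal E^c)=o(1/k)$.

Condition on inputs in $\mathcal E$, which are independent of $(I,\theta)$. The statistic $Y=\Gamma^{-1/2}\sum_ty_t\psi(x_t)$ is sufficient, and $Y=u+Z$ with $u=\Gamma^{1/2}\theta$. Let $\delta(\Gamma)\le d$ be the corresponding quantity of Lemma 10. On $\mathcal E$, the quadratic forms $k|v|^2$ and $v^\top\Gamma v$ agree up to a factor $1+O(k^{-1/3})$. Also $\|M_k-M_k^{\rm or}\|\le2B$ always. Hence, uniformly over mixtures,
$$k\Delta_k=\mathbb E[\delta(\Gamma)\mathbf 1_{\mathcal E}]+o(1).$$
Lemma 10(a) now gives the upper bound.

**Step 2 (lower bound).** Draw $K=\lceil\lambda k^{d/2}\operatorname{vol}\Theta\rceil$ independent uniform points of $\Theta$ with independent uniform labels. Use the uniform prior on these labelled points.

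Given the inputs, this is the construction of Lemma 10(b) with $\Omega=\Gamma^{1/2}\Theta$. Uniformly on $\mathcal E$, we have $K/\operatorname{vol}\Omega\to\lambda$. Since the boundary of $\Theta$ has measure zero, we also have
$$\Pr(Y\notin\Omega)=\Pr(\theta+\Gamma^{-1/2}Z\notin\Theta)\to0$$
uniformly on $\mathcal E$. The average of $k\Delta_k$ over the points and labels is thus at least $d\operatorname{erf}(L/(2\sqrt d))-C\sqrt d-o(1)$. Some realization is at least the average. ∎

### Proof of Theorem 4

For large $k$, the class contains two points at distance $(2k)^{-1/2}$. Lemma 7 then gives $R_k^\star(\mathcal F)\ge1/(512k)$. Consequently $c/k\le\rho_k\le CR_k^\star(\mathcal F)$, and Lemma 8(a) gives $R^\star_{\lfloor k/2\rfloor}(\mathcal F)\le CR_k^\star(\mathcal F)$.

**(a)** The bounded martingales $\pi_i(D^j)$ converge almost surely. By Lemma 5(a) and Fatou's lemma, $U_j$ has a finite limit given $I=i$. The uniform exponential moment makes the convergence hold in $L^2$. Thus $\|U_{k+1}-U_{\lfloor k/2\rfloor}\|_{2,i}\to0$. Lemma 6 with a nearly minimax pilot gives $\Delta_k=o(\rho_k)$.

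**(b) Step 1 (separated copies of the class).** Fix $g_0,g_1\in\mathcal F$ with $g=g_1-g_0$ of positive norm. The functional $\kappa(f)=\langle f-g_0,g\rangle/\|g\|^2$ is bounded on $\mathcal F$. For $j\ge1$, set
$$\mathcal F_j=(1-\eta_j)(g_0+2^{-j}g)+\eta_j\mathcal F\subset\mathcal F,$$
with $\eta_j\in(0,1)$ so small that $|\kappa-2^{-j}|\le2^{-j-2}$ on $\mathcal F_j$.

An example from $f\in\mathcal F$ becomes an example from its image in $\mathcal F_j$ when $y$ is replaced by
$$\eta_jy+(1-\eta_j)(g_0+2^{-j}g)(x)+(1-\eta_j^2)^{1/2}\varepsilon',$$
with fresh standard Gaussian noise $\varepsilon'$. Hence $R_k^\star(\mathcal F_j)\ge\eta_j^2R_k^\star(\mathcal F)$. By Theorem 2, for all large $k$ there is a two-type mixture $\Pi_{j,k}$ in $\mathcal F_j$ with identification error at least $c_j\rho_k$ at length $k$. Here $c_j>0$ does not depend on $k$.

**Step 2 (combining the copies).** Let $k_1<k_2<\cdots$ be chosen below. Draw $J=j$ with probability $2^{-j}$, and then draw $(I,f)$ from $\Pi_{j,k_j}$.

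Given $f$, the variables $(y_t-g_0(x_t))g(x_t)/\|g\|^2$ are uniformly sub-Gaussian with mean $\kappa(f)$. The range of $\kappa$ on $\mathcal F_j$ is at distance at least $2^{-j-3}$ from its ranges on the other copies. The sample mean therefore decides whether $J=j$ with error at most $2e^{-b_jk}$, where $b_j>0$ does not depend on the choice of lengths.

Let $\tau=\Pr(J=j\mid D^k)$. Conditional expectation minimizes squared error, so $\mathbb E(\mathbf 1_{J=j}-\tau)^2\le2e^{-b_jk}$. Moreover,
$$|M_k-\mathbb E[f\mid D^k,J=j]|\le2B(1-\tau).$$
Both statements remain true when $I$ is added to the conditioning. Restricting the expectation in $\Delta_{k_j}$ to $\{J=j\}$ and using the triangle inequality gives
$$\Delta_{k_j}^{1/2}\ge(2^{-j}c_j\rho_{k_j})^{1/2}-4B\,(2e^{-b_jk_j})^{1/2}.$$
Since $\rho_k\ge c/k$ and $a_k\to0$, every sufficiently large $k_j$ gives $\Delta_{k_j}\ge2^{-j-1}c_j\rho_{k_j}\ge a_{k_j}\rho_{k_j}$. ∎

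## D Proofs of the Technical Lemmas

### Proof of Lemma 5

(a) We have $\alpha_i\mathbb E_ie^{U_j}=\mathbb E[\mathbf 1_{I=i}/\pi_i(D^j)]\le1$. Thus $\Pr(U_j>\Lambda_i+t\mid I=i)\le e^{-t}$, and $\mathbb E_i(U_j-\Lambda_i)_+^2\le2$.

(b) Let $q$ be the density of $y_{j+1}$ given $(D^j,x_{j+1})$, and let $q_i$ be this density given also $I=i$. Bayes' rule gives $\pi_i(D^{j+1})/\pi_i(D^j)=(q_i/q)(y_{j+1})$. Hence
$$\mathbb E_i[U_j-U_{j+1}]=\mathbb E_i\mathrm{KL}(q_i\|q).$$
Under $q$, the response is a variable in $[-B,B]$ plus independent standard Gaussian noise, so it has variance proxy $1+B^2$. The means of $q$ and $q_i$ are the Bayes and oracle predictions. Apply (F1), and then telescope from $U_0=\Lambda_i$. ∎

### Proof of Lemma 6

Given $D^k$, draw $\tilde x\sim P_X$ and $\tilde y\sim\mathcal N(\hat f(\tilde x),1)$. Insert this example into $D^k$ at a uniformly random position in $\{m+1,\dots,k+1\}$, and call the result $\tilde D$.

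Given $(I,f,D^m)$, the law of $\tilde D$ has density
$$w=\frac1{k+1-m}\sum_{t=m+1}^{k+1}\frac{\varphi(y_t-\hat f(x_t))}{\varphi(y_t-f(x_t))}$$
with respect to the law of $D^{k+1}$. Under the latter conditional law, the summands are independent with mean one. By (6),
$$\mathbb E[w-1\mid I,f,D^m]=0,\qquad \mathbb E_i(w-1)^2\le\frac Ck\,\mathbb E_i\|\hat f-f\|^2 .$$

The context $\tilde D$ is independent of $I$ given $D^k$, and the posterior given $D^k$ minimizes expected logarithmic loss. Applying the length-$(k+1)$ posterior map to $\tilde D$ therefore gives
$$\mathbb EU_k\le\mathbb E[-\log\pi_I(\tilde D)]=\mathbb E[U_{k+1}w].$$
Since $\mathbb EU_{k+1}\le H<\infty$, we may subtract it:
$$\mathbb E[U_k-U_{k+1}]\le\sum_i\alpha_i\mathbb E_i[U_{k+1}(w-1)]=\sum_i\alpha_i\mathbb E_i[(U_{k+1}-U_m)(w-1)].$$
Conclude by Cauchy–Schwarz and Lemma 5(b). ∎

### Proof of Lemma 7

(a) Use the decoder as an estimator. Averaging out its randomness does not increase squared loss.

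(b) Round any estimator to the nearest element of $A$. This decoder errs with probability above $1/4$ under some $f$, and it errs only if $\|\hat f-f\|\ge r/8$.

(c) Pairwise divergences are at most $kr^2/2$. In the first case, (F3) bounds the average success probability by $1/2$. In the second, Pinsker's inequality bounds the total variation distance by $8^{-1/2}$, so the average error is at least $(1-8^{-1/2})/2>1/4$. ∎

### Proof of Lemma 8

Let $N(r)$ be the supremum of the sizes of $r$-clusters. We first prove a Le Cam–Birgé bound: for some $C_1=C_1(B)\ge1$, all $r>0$ and all $j\ge1$,
$$R_j^\star(\mathcal F)\le C_1s^2,\qquad s^2=r^2+\frac{1+\log N(r)}j. \tag{7}$$

**Step 1 (counting).** Assume $N=N(r)<\infty$, and let $r'\ge r$. Contraction toward a point of $\mathcal F$ turns an $r'$-cluster into an $r$-cluster, so $N(r')\le N$. Taking a maximal $r'/4$-separated subset shows that any subset of $\mathcal F$ of diameter at most $r'$ is a union of $N$ sets of diameter at most $r'/2$.

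Repeat this $l+3$ times. It follows that an $s$-separated subset of $\mathcal F$ has at most $N^{l+3}$ points in any ball of radius $2^{l+1}s$, for $l\ge0$. In particular, there is a finite maximal $s$-separated set $\mathcal S\subset\mathcal F$.

**Step 2 (estimation).** Let $\hat f$ maximize the likelihood of $j$ examples over $\mathcal S$. Fix $f\in\mathcal F$ and $g_0\in\mathcal S$ with $\|g_0-f\|\le s$. Markov's inequality for $(p_g/p_{g_0})^{1/4}$, Cauchy–Schwarz and (6) give
$$P_f(p_g\ge p_{g_0})\le\Big(\int e^{-(g-f)^2/8}dP_X\int e^{3(g_0-f)^2/8}dP_X\Big)^{j/2}\le e^{-cj\|g-f\|^2+Cjs^2}.$$
Since $js^2\ge\log N$, a union bound yields
$$P_f\big(2^ls\le\|\hat f-f\|<2^{l+1}s\big)\le\exp\{-(c4^l-l-3-C)js^2\}.$$
As $js^2\ge1$, this is at most $\exp(-c4^l/2)$ for $l\ge l_0(B)$. Summing over $l$ proves (7).

**Step 3 (part (a)).** For $k=1$, use $R_0^\star(\mathcal F)\le B^2$. For $k\ge2$, take $r^2=257R$. By Lemma 7(b), every $r$-cluster is a $1/4$-code. Lemma 7(c) then gives $\log N(r)\le kr^2+2$. Apply (7) with $j=\lfloor k/2\rfloor\ge k/3$.

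**Step 4 (part (b)).** Take $r^2=R/(16C_1)$.

If $R\le8C_1/k$, then $kr^2\le1/2$. The diameter of $\mathcal F$ is at least $\sqrt R>r$, so convexity supplies two points at distance $r$. Lemma 7(c) applies to this pair.

If $R>8C_1/k$, then $\log N(r)>kr^2+2$. Otherwise (7) would give $R\le C_1(2r^2+3/k)<R/2$. Lemma 7(c) applies again. ∎

### Proof of Lemma 9

Call the cluster $A_0$, and let $A\subset A_0$ be nonempty. We show that $A$ contains a large $\gamma$-code. For $f\in A$, put $J_f=\log\sum_{g\in A}p_g/p_f$.

**Step 1 (concentration).** Let $J_f^{(t)}$ be the same quantity without example $t$. Then $J_f-J_f^{(t)}=\log\sum_g\omega_g\ell_g$. Here $\ell_g$ is the likelihood ratio of example $t$, and the probability weights $\omega_g$ depend only on the other examples.

This logarithm lies between $\sum_g\omega_g\log\ell_g$ and $\sum_g\omega_g(\ell_g-1)$. Its square is therefore at most $\sum_g\omega_g\{(\log\ell_g)^2+(\ell_g-1)^2\}$. By (6) and (F2),
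$$\operatorname{Var}_fJ_f\le v^2:=Ckr^2 .$$

**Step 2 (many tasks have few competitors).** Let $q_f(D^k)$ be the probability that the decoder of the $2/3$-code $A$ outputs $f$. Then $\sum_f\mathbb E_fq_f\ge|A|/3$, while
$$\sum_f\mathbb E_f[q_f\mathbf 1\{J_f>\log6\}]\le\frac16\int\sum_fq_f\sum_gp_g=\frac{|A|}6 .$$
Hence $\sum_fP_f(J_f\le\log6)\ge|A|/6$. The set $A'$ of tasks with $P_f(J_f\le\log6)\ge1/12$ thus has at least $|A|/12$ elements.

Comparing $J_f$ with an independent copy gives, for $z>0$,
$$v^2\ge z^2\,P_f(J_f\le\log6)\,P_f(J_f>\log6+z).$$
Take $z=v\sqrt{48/\gamma}$. For $f\in A'$, we then have $J_f\le\log6+z$ with $P_f$-probability at least $1-\gamma/4$. On this event, at most $6e^z$ elements $g$ satisfy $p_g\ge p_f$.

**Step 3 (thinning).** Keep each element of $A'$ independently with probability $\zeta=\gamma e^{-z}/24$. For a kept $f$, let $e_f$ be the $P_f$-probability that another kept element has likelihood at least $p_f$.

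Given that $f$ is kept, $\mathbb Ee_f\le\gamma/4+6e^z\zeta=\gamma/2$. So $e_f\le\gamma$ with probability at least $1/2$. The kept elements with $e_f\le\gamma$ form a $\gamma$-code under maximum likelihood. Their expected number is at least $\zeta|A|/24$, so $A$ contains a $\gamma$-code of at least this size.

**Step 4 (exhaustion).** Remove such codes from $A_0$ repeatedly. Nothing remains after at most $1+(24/\zeta)\log|A_0|$ rounds. By (F3), $\log|A_0|\le3(kr^2/2+\log2)$. Substituting the values of $\zeta$ and $z$ gives the claim. ∎

### Proof of Lemma 10

Put $S=|Z|^2-d$, $G=S/\sqrt{2d}$ and $a=L/\sqrt{2d}$. Then $\mathbb ES^2=2d$ and $2\Phi(a)-1=\operatorname{erf}(L/(2\sqrt d))$.

Let $U=-\log\pi_I(Y)\ge0$, where $\pi_i(Y)=\Pr(I=i\mid Y)$. As in Lemma 5, $\mathbb Ee^U\le T$, so $\mathbb E(U-L)_+^2\le2$. All derivatives below are in $Z$, with $(I,u)$ fixed. We use Gaussian integration by parts, $\mathbb E\operatorname{div}X=\mathbb E[Z\cdot X]$, for locally Lipschitz fields $X$ that grow at most polynomially together with their derivatives.

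**Step 1 (an identity).** Let $p$ be the density of $Y$. The gradient of $\log p$ is $-\mathbb E[Z\mid Y]$, and its Hessian is $\operatorname{Cov}(Z\mid Y)-\mathrm{Id}_d$. The same formulas hold given $I$. Therefore
$$\nabla U=\mathbb E[Z\mid Y,I]-\mathbb E[Z\mid Y],\qquad \operatorname{div}\nabla U=\operatorname{tr}\operatorname{Cov}(Z\mid Y)-\operatorname{tr}\operatorname{Cov}(Z\mid Y,I).$$
Both are bounded because $u$ is bounded. The law of total variance and two integrations by parts give a form of de Bruijn's identity:
$$\delta=\mathbb E|\nabla U|^2=\mathbb E\operatorname{div}\nabla U=\mathbb E[US]. \tag{8}$$

**Step 2 (part (a)).** Define $\chi(g)=\min\{1,e^{(g^2-a^2)/2}\}$. Almost everywhere, $\chi'(g)=g\chi(g)\mathbf 1\{|g|<a\}$. Write $\chi,\chi'$ for the values at $G$, so that $\nabla\chi=\sqrt{2/d}\,\chi'Z$. We split $\mathbb E\operatorname{div}\nabla U$ with the weights $1-\chi$ and $\chi$.

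For the first part, $\operatorname{div}\nabla U\le\mathbb E[|Z|^2\mid Y]=d+\mathbb E[S\mid Y]$. Hence
$$\mathbb E[(1-\chi)\operatorname{div}\nabla U]\le d\,\mathbb E[1-\chi]+\sqrt{2d}.$$

For the second part, integrate by parts with the fields $\chi\nabla U$ and $U\chi Z$:
$$\mathbb E[\chi\operatorname{div}\nabla U]=\mathbb E[U(\chi S-Z\cdot\nabla\chi)]-\mathbb E[\nabla\chi\cdot\nabla U].$$
The last term has absolute value at most $C\sqrt d$, because $\mathbb E|\nabla U|^2\le d$ and $\mathbb E|\nabla\chi|^2\le(2/d)\mathbb E[G^2|Z|^2]\le C$. Moreover,
$$\chi S-Z\cdot\nabla\chi=\sqrt{2d}\,(G\chi-\chi')-2G\chi'\le\sqrt{2d}\,G\,\mathbf 1\{G\ge a\}.$$
Use $0\le U\le L+(U-L)_+$, Cauchy–Schwarz, and $\sqrt{2d}\,L=2da$. Adding the two parts gives
$$\delta\le d\,\mathbb E\big[1-\chi(G)+2aG\mathbf 1\{G\ge a\}\big]+C\sqrt d .$$

If $G$ were standard normal, the expectation would equal
$$\{2\Phi(a)-1-2a\varphi(a)\}+2a\varphi(a)=2\Phi(a)-1 .$$
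By (F5), this replacement changes the expectation by at most $C/\sqrt d$, uniformly in $a$. Indeed, $\chi$ has total variation at most $2$, and
$$\mathbb E[G\mathbf 1\{G\ge a\}]=a\Pr(G\ge a)+\int_a^\infty\Pr(G>t)\,dt$$
changes by at most $Cd^{-1/2}(1+a)^{-2}$. This proves (a).

**Step 3 (part (b)).** Posteriors are now computed given the points and labels, and expectations also average over them. Put
$$\xi=(S+L)/2,\qquad U^\circ=\min\{L,\xi_+\}.$$
The choice of $\lambda$ gives $e^\xi=\lambda/\varphi(Z)$. We show that $U$ is close to the ramp $U^\circ$.

Let $u_1,\dots,u_K$ be the points, and let $\omega=\varphi(Z)/\sum_j\varphi(Y-u_j)$ be the posterior weight of the chosen one. Then $e^U\le1/\omega$. The other points are uniform on $\Omega$ and independent of $(u,Z)$, so
$$\mathbb E[1/\omega\mid u,Z]\le1+\frac{K}{\varphi(Z)\operatorname{vol}\Omega}\le3e^{\xi_+}.$$
Consequently,
$$\mathbb Ee^{U-U^\circ}\le\mathbb Ee^{U-L}+\mathbb Ee^{U-\xi_+}\le4 .$$

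For the other direction, note that $e^{U^\circ-U}\le1+e^{\min\{L,\xi\}}e^{-U}$. Averaging $e^{-U}$ over the labels alone gives $\omega+(1-\omega)/T$. Also $\omega e^\xi=\lambda/(Kp(Y))$, where $p$ is the density of $Y$ given the points. Therefore
$$\mathbb E\big[e^{U^\circ-U}\mathbf 1\{Y\in\Omega\}\big]\le2+\mathbb E\big[\omega e^\xi\mathbf 1\{Y\in\Omega\}\big]=2+\frac{\lambda\operatorname{vol}\Omega}K\le4 .$$
On $\{Y\notin\Omega\}$ we use $U^\circ-U\le L$. Since $t_+^2\le2e^t$, these bounds give
$$\mathbb E(U-U^\circ)^2\le16+L^2\Pr(Y\notin\Omega).$$

By (8) and Cauchy–Schwarz,
$$\mathbb E\delta\ge\mathbb E[U^\circ S]-\sqrt{2d}\,\big(4+L\Pr(Y\notin\Omega)^{1/2}\big).$$
Finally, $\nabla U^\circ=Z\mathbf 1\{|S|<L\}$, so integration by parts yields
$$\mathbb E[U^\circ S]=\mathbb E\big[|Z|^2\mathbf 1\{|G|<a\}\big]\ge d\Pr(|G|<a)-\sqrt{2d}.$$
Applying (F5) to $\Pr(|G|<a)$ proves (b). ∎
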